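\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,cite}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lt}{{\ell^2}}
\newcommand{\lo}{{\ell^1}}
\newcommand{\xD}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\Jade}{\mathcal{J}_{\alpha,\delta}^\eps}
\newcommand{\wto}{\rightharpoonup}

\title{A note on the convergence of smoothed Tikhonov regularization
with $\ell^1$-penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

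\maketitle

\begin{abstract}
Hinterer, Hubmer, and Ramlau used a smoothed Nemskii operator to replace the
$\lo$-penalized Tikhonov functional by a twice differentiable one, and showed
that its minimizers converge to minimum-norm solutions. Their proof treats the
smoothing as an error in the forward operator, which must be balanced against
the regularization parameter. In this note, we give a short and self-contained
proof based on a single scalar inequality. It shows that every solution of the
unsmoothed equation can be shrunk to an exact solution of the smoothed one, so
that there is no error to balance. As a by-product, the assumption coupling the
smoothing parameter to the regularization parameter can be dropped.

\medskip
\noindent\textbf{Keywords.} Ill-Posed Problems, Tikhonov Regularization,
Sparsity, Nemskii Operator, Smoothing
\end{abstract}

\section{Introduction}

This note is concerned with the stable solution of an equation
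\begin{equation}\label{eq_Au}
    Au = y \,,
\end{equation}
in which $A$ is a bounded linear operator from the real sequence space $\lt$
into itself, and $y$ is known only through measurements $\yd \in \lt$ with
\begin{equation}\label{eq_noise}
    \norm{y-\yd}_2 \leq \delta \,.
\end{equation}
Sparse solutions are commonly approximated by minimizing
$\norm{Au-\yd}_2^2 + \alpha\norm{u}_1$, see \cite{DDD}. The substitution
$u = N(x) := (x_k\abs{x_k})_{k\in\N}$ from \cite{Zarzer,RZ} makes the penalty
quadratic and turns \eqref{eq_Au} into $F(x) = y$, where $F := A \circ N$. In
order to apply Newton's method, Hinterer, Hubmer, and Ramlau \cite{HHR} replaced
$N$ by a smoother operator $N_\eps$, recalled in Definition~\ref{def_eta} below,
and arrived at the functional
\begin{equation}\label{def_J}
    \Jade(x) := \norm{F_\eps(x)-\yd}_2^2 + \alpha\norm{x}_2^2 \,,
    \qquad F_\eps := A \circ N_\eps \,.
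\end{equation}
Their main result \cite[Theorem~4.12]{HHR} states that the minimizers of $\Jade$
converge subsequentially to minimum-norm solutions of $F(x) = y$, provided that
this equation is solvable and that
\begin{equation}\label{cond_old}
    \alpha \to 0 \,, \quad \eps \to 0 \,, \quad
    \frac{\delta^2}{\alpha} \to 0 \,, \quad \frac{\eps^2}{\alpha} \to 0 \,,
    \qquad \text{as} \quad \delta \to 0 \,.
\end{equation}
Here, we give a simpler proof of this theorem, which moreover does not need the
last condition in \eqref{cond_old}. The idea is to test the functional with an
exact solution of $F_\eps(x) = y$ rather than with a solution of $F(x) = y$.

The note proceeds as follows: Section~\ref{sect_known} describes the earlier
proof and related work, and Section~\ref{sect_proof} contains the complete new
proof. Section~\ref{sect_example} illustrates the role of $\eps$ by an example,
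and Section~\ref{sect_conclusion} gives a brief summary.

\section{Regularization with approximate operators}\label{sect_known}

We begin by recalling how convergence results of this type are usually obtained.
None of the results quoted in this section is used later on.

For a fixed, weakly sequentially closed operator, the standard argument goes
back to \cite{SV,EKN}, see also \cite[Theorem~10.3]{EHN}. One bounds the
minimizers by testing the functional with a solution, extracts a weak limit, and
deduces strong convergence from the convergence of the norms. We keep this
classical outline.

If the operator is approximated, as in \cite{Neubauer,PRS}, then testing with a
solution leaves an approximation error, which is required to be small compared
to $\sqrt{\alpha}$. A requirement of this kind also appears in the
$\Gamma$-convergence result \cite[Proposition~3.7]{BHS}. The proof in \cite{HHR},
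which is the only one known to us for the functional \eqref{def_J}, takes this
route. It is prepared by separate results on boundedness, continuity,
approximation, and weak closedness (Lemma~4.4 and Propositions~4.5, 4.7, and 4.9
there). The resulting estimate
\begin{equation*}
    \norm{F_\eps(x)-F(x)}_2 \leq \tfrac{7}{3}\,\eps\norm{A}\norm{x}_2
\end{equation*}
is then applied once at a minimum-norm solution and once at the minimizers,
after which the reader is referred to \cite{EHN} for the remaining steps.

The situation is easier if the penalty is approximated instead of the operator,
since solutions then remain solutions. For example, the convergence theorem for
penalties with vanishing tolerances in \cite[Theorem~12]{PS} does not couple the
tolerance to $\alpha$. Our observation is that \eqref{def_J} behaves in the same
way, as can be seen by reading the substitution of \cite{Zarzer,RZ} backwards,
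with $N_\eps$ in place of $N$. This leads to a test element depending on $\eps$,
a device familiar from the recovery sequences of $\Gamma$-convergence
\cite{Braides}.

\section{Exact Comparison Approach}\label{sect_proof}

In this section, we prove the convergence theorem. We only use the following
textbook facts on weak convergence in $\lt$, denoted by $\wto$ (see e.g.\
\cite{Conway}): every bounded sequence has a weakly convergent subsequence; a
bounded sequence converges weakly if and only if it converges componentwise;
bounded linear operators preserve weak convergence; and the norm is weakly lower
semicontinuous.

The smoothing proposed in \cite{HHR} is described in the following

\begin{definition}\label{def_eta}
Let $\eta(\tau) := \tau\abs{\tau}$, and for $\eps > 0$ let
$\eta_\eps : \R \to \R$ be the odd, continuous function given by
\begin{equation*}
    \eta_\eps(\tau) :=
    \begin{cases}
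        \frac{1}{3\eps}\tau^3 + \eps\tau \,, & 0 \leq \tau \leq \eps \,, \\
        \tau^2 + \frac{1}{3}\eps^2 \,, & \tau > \eps \,.
    \end{cases}
\end{equation*}
For $x \in \lt$ we set $N(x) := (\eta(x_k))_{k\in\N}$ and
$N_\eps(x) := (\eta_\eps(x_k))_{k\in\N}$.
\end{definition}

The only further property of $\eta_\eps$ which we need is the following

\begin{lemma}\label{lem_eta}
For all $\eps > 0$ and $\tau \geq 0$ it holds that
\begin{equation}\label{eq_key}
    \tau^2 \leq \eta_\eps(\tau) \leq \tau^2 + \eps\tau \,.
\end{equation}
\end{lemma}
\begin{proof}
For $\tau \leq \eps$, use $\tau^2 \leq \eps\tau$ and
$0 \leq \frac{1}{3\eps}\tau^3 \leq \tau^2$. For $\tau > \eps$, use
$0 \leq \frac{1}{3}\eps^2 \leq \eps\tau$.
\end{proof}

Since $\eta$ and $\eta_\eps$ are odd and $\abs{x_k} \leq \norm{x}_2$, it follows
that for all $\tau \in \R$ and $x \in \lt$,
\begin{equation}\label{eq_bounds}
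    \abs{\eta_\eps(\tau)-\eta(\tau)} \leq \eps\abs{\tau} \,,
    \qquad
    \norm{N_\eps(x)}_2 \leq (\norm{x}_2+\eps)\norm{x}_2 \,.
\end{equation}
Thus $F_\eps$ is defined on all of $\lt$, and so is $F$, because
$N(x) \in \lo \subset \lt$. For completeness, we record by the usual argument
that there are minimizers to speak of.

\begin{proposition}
For all $\alpha,\eps > 0$ and $\yd \in \lt$, the functional $\Jade$ has a
minimizer.
\end{proposition}
\begin{proof}
A minimizing sequence is bounded, and hence has a subsequence $x^n \wto x$. Then
$N_\eps(x^n)$ is bounded by \eqref{eq_bounds} and converges componentwise to
$N_\eps(x)$, so that $F_\eps(x^n) \wto F_\eps(x)$. By weak lower semicontinuity
of the norm, $x$ is a minimizer.
\end{proof}

We now come to the main result. As usual, a minimum-norm solution is a solution
whose $\lt$-norm is smallest among all solutions.

\begin{theorem}\label{thm_main}
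Let $A : \lt \to \lt$ be bounded and linear, let $F(x) = y$ be solvable in
$\lt$, and let $\alpha(\delta),\eps(\delta) > 0$ be such that
\begin{equation}\label{cond_new}
    \alpha(\delta) \to 0 \,, \quad \eps(\delta) \to 0 \,, \quad
    \frac{\delta^2}{\alpha(\delta)} \to 0 \,,
    \qquad \text{as} \quad \delta \to 0 \,.
\end{equation}
For data $\yd$ satisfying \eqref{eq_noise}, let $x^\delta$ be any minimizer of
$\mathcal{J}_{\alpha(\delta),\delta}^{\eps(\delta)}$. Then for every sequence
$\delta_n \to 0$, the sequence $x^{\delta_n}$ has a norm convergent subsequence,
and each such subsequence tends to a minimum-norm solution of $F(x) = y$. If
there is only one minimum-norm solution $\xD$, then
$\norm{x^\delta-\xD}_2 \to 0$ as $\delta \to 0$.
\end{theorem}
\begin{proof}
We write $x^n := x^{\delta_n}$, $\alpha_n := \alpha(\delta_n)$, and
$\eps_n := \eps(\delta_n)$.

\emph{Step 1: Comparison.} Let $z$ be any solution of $F(z) = y$, and fix $n$.
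By \eqref{eq_key}, we have
$\eta_{\eps_n}(0) \leq z_k^2 \leq \eta_{\eps_n}(\abs{z_k})$ for each $k$. Hence,
the intermediate value theorem and oddness provide numbers $w_k$ with
$\abs{w_k} \leq \abs{z_k}$ and $\eta_{\eps_n}(w_k) = \eta(z_k)$. The sequence
$w = (w_k)_{k\in\N}$ satisfies $\norm{w}_2 \leq \norm{z}_2$ and
$F_{\eps_n}(w) = y$, and so the minimality of $x^n$ gives
\begin{equation*}
    \norm{F_{\eps_n}(x^n)-y^{\delta_n}}_2^2 + \alpha_n\norm{x^n}_2^2
    \leq \delta_n^2 + \alpha_n\norm{z}_2^2 \,.
\end{equation*}
Together with \eqref{eq_noise} and \eqref{cond_new}, this shows that
\begin{equation}\label{eq_limits}
    F_{\eps_n}(x^n) \to y \,, \qquad \text{and} \qquad
    \limsup_{n\to\infty}\norm{x^n}_2^2 \leq \norm{z}_2^2
    \quad \text{for every solution } z \,.
\end{equation}

\emph{Step 2: The weak limit is a solution.} Since a solution exists, $x^n$ is
bounded, and we pass to a subsequence with $x^n \wto x$. By \eqref{eq_bounds},
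the sequence $N_{\eps_n}(x^n)$ is bounded, and for each $k$,
\begin{equation*}
    \eta_{\eps_n}(x^n_k) = \eta(x^n_k) + O(\eps_n) \to \eta(x_k) \,.
\end{equation*}
Thus $N_{\eps_n}(x^n) \wto N(x)$. Applying $A$ and using \eqref{eq_limits}, we
get $F(x) = y$.

\emph{Step 3: Minimality and strong convergence.} Expanding the square and using
$x^n \wto x$ and \eqref{eq_limits}, we find that for every solution $z$,
\begin{equation*}
    0 \leq \limsup_{n\to\infty}\norm{x^n-x}_2^2
    = \limsup_{n\to\infty}\norm{x^n}_2^2 - \norm{x}_2^2
    \leq \norm{z}_2^2 - \norm{x}_2^2 \,.
\end{equation*}
Hence $x$ is a minimum-norm solution, and the choice $z = x$ yields $x^n \to x$.

The same argument applies to every subsequence of the original sequence, which
therefore has a further subsequence converging in norm to a minimum-norm
solution. This implies all three assertions.
\end{proof}

Since \eqref{cond_old} implies \eqref{cond_new}, the above result contains
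\cite[Theorem~4.12]{HHR}.

\begin{remark}
The proof applies without change to any odd, continuous functions $\eta_\eps$
satisfying \eqref{eq_key}. Furthermore, it uses a property of $A$ only at the
end of Step~2, namely that $u^n \wto u$ and $A(u^n) \to y$ imply $A(u) = y$.
Hence, whenever minimizers exist, Theorem~\ref{thm_main} also holds for
nonlinear, weakly sequentially closed operators $A : \lt \to \lt$. The Lipschitz
continuity asked for in the corresponding remark in \cite{HHR} is not needed.
\end{remark}

\section{Example}\label{sect_example}

To illustrate the conditions on $\eps$, let $A$ be the identity and let
$y = \yd = e_1 := (1,0,0,\dots)$, so that $\xD = e_1$ is the only solution of
$F(x) = y$. For $\eps < 1$ we have $\eta_\eps(1) = 1 + \frac{1}{3}\eps^2$, and
thus
\begin{equation*}
    \frac{1}{\alpha}\,\Jade(\xD) = 1 + \frac{\eps^4}{9\alpha} \,.
\end{equation*}
For $\alpha = \delta$ and $\eps = \delta^{1/8}$, this tends to infinity, so that
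testing with $\xD$ does not even show that the minimizers are bounded.
Nevertheless, they converge to $\xD$ by Theorem~\ref{thm_main}. Hence, the
removal of the coupling is due to the different test element, and would not
follow from merely sharpening the estimate of $F_\eps - F$.

On the other hand, the condition $\eps \to 0$ cannot be omitted. If
$\eps \in (0,1)$ is kept fixed while $\alpha \to 0$, then Step~1 still gives
$\eta_\eps(x^\delta_1) \to 1$. Since $\eta_\eps$ is continuous and
$\eta_\eps(1) > 1$, the minimizers do not converge to $\xD$.

\section{Conclusion}\label{sect_conclusion}

We derived the convergence theorem of Hinterer, Hubmer, and Ramlau from the
inequality $\tau^2 \leq \eta_\eps(\tau) \leq \tau^2 + \eps\tau$. Its left half
provides an exact solution of the smoothed equation without increasing the
penalty, and its right half identifies the weak limit of the minimizers. The
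argument also shows that $\eps$ may tend to zero arbitrarily slowly,
independently of the regularization parameter.

\end{document}
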